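# Junction Conditions for Parabolic Control Problems with State or Bottleneck Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two tracking problems for the heat equation with distributed control, in space dimension $n\le3$ and with smooth data. The first has a one-sided state constraint, a positive control cost and no control bounds. The second is the bottleneck problem $|y|\le u$, with no control cost and with nonnegative source and initial state. No qualification is assumed. We determine the interior points at which the optimal control of the first problem, and the relaxed optimal state of the second, are continuous.

Both problems reduce to an obstacle problem for $-\partial_t^2+\Delta^2$. Its solution has a Hölder continuous time derivative. A jump occurs exactly at those points of the support of the contact measure where the spatial Hessian has rank at least two. For $n=2$ the jump equals twice the smallest eigenvalue. For $n=1$ there is no jump, and we obtain Lipschitz continuity for the parabolic distance. The generalized bang-bang principle for the relaxed bottleneck problem follows without any continuity assumption.

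**Keywords:** State Constraints, Bottleneck Problems, Junction Conditions, Fourth Order Obstacle Problem

**AMS subject classification.** 49N60, 49K20, 35R35

## 1 Formulation of the Problem

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a smooth bounded domain, $Q=\Omega\times]0,T[$ and $\Sigma=\partial\Omega\times]0,T[$. We write $L=\partial_t-\Delta$ and $L^*=-\partial_t-\Delta$. To a control $u\in L^2(Q)$ we associate the state $y$ and the cost $\mathcal J$:

$$Ly=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_o,\tag{1.1}$$

$$\mathcal J(y,u)=\frac12\int_Q(y-z_d)^2+\frac N2\int_Qu^2 .$$

The two problems under study are

$$(P)\qquad \text{Min }\mathcal J\ \text{ subject to (1.1) and } y\le g,\qquad N>0,$$

$$(B)\qquad \text{Min }\mathcal J\ \text{ subject to (1.1) and } |y|\le u,\qquad N=0.$$

We assume throughout that

- $y_o\in H^1_0(\Omega)$, $f,z_d\in L^2(Q)\cap C^\infty(Q)$ and $g\in C^\infty(Q)$;
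- $(P)$ has a feasible pair;
- in $(B)$, $f\ge0$ and $y_o\ge0$, which gives Bellman's form $0\le y\le u$ of the constraint [1].

Bergounioux and Tiba [2] obtained optimality systems for such problems under a condition weaker than Slater's. Their generalized bang-bang result for $(B)$, Corollary 3.2 of [2], assumes that an optimal pair exists and is continuous. Our aim is to find out where the solutions of $(B)$ and $(P)$ are actually continuous.

Both questions lead to the same local problem. Set

$$\mathcal B=LL^*=-\partial_t^2+\Delta^2,\qquad \beta(\phi,\psi)=\int(\phi_t\psi_t+\Delta\phi\,\Delta\psi).$$

Let $O\subset\mathbb R^{n+1}$ be open. We consider $w\in W^{2,1}_{2,loc}(O)$ and a measurable function $F$ such that

$$w\ge0,\qquad \mu:=\mathcal Bw-F\ge0,\qquad \beta(w,\eta w)=\int F\eta w\quad\forall\eta\in\mathcal D(O),\tag{1.2}$$

$$|F|\le C_0(1+|w|+|\Delta w|)\ \text{ on each compact subset of }O,\tag{1.3}$$

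where $C_0$ may depend on the subset. We call $\mu$ the contact measure. In $(P)$, $w$ is the slack $g-y^*$ and $N\mu$ is the multiplier. In $(B)$, $w$ is the multiplier and $\mu$ is the slack $u^*-y^*$. In both cases the function of interest is $\pm\Delta w$ plus a continuous function.

We use the parabolic distance $\rho(x,t)=\max(|x|,|t|^{1/2})$, its open balls $Q_r(z)$, and

$$\operatorname{osc}v(z)=\lim_{r\to0}\Big(\operatorname*{ess\,sup}_{Q_r(z)}v-\operatorname*{ess\,inf}_{Q_r(z)}v\Big).$$

Our main result, Theorem 2.1, states that $w_t$ is Hölder continuous, that $w$ has a spatial Hessian at every point, and that

$$2\lambda_2(z)\le\operatorname{osc}\Delta w(z)\le2\big(\lambda_2(z)+\lambda_3(z)\big)\qquad\forall z\in\operatorname{supp}\mu .$$

Here $\lambda_1\ge\lambda_2\ge\lambda_3$ are the eigenvalues of the Hessian, completed by zeros if $n<3$. For $n=1$, Theorem 3.1 gives Lipschitz continuity for $\rho$. Section 4 applies these results to $(P)$ and $(B)$, and shows that jumps do occur.

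For ordinary differential equations with regular first order state constraints, optimal controls are Lipschitz (Hager [14]). In the elliptic case the adjoint state is bounded (Casas, Mateos and Vexler [9]). The elliptic problem is also related to the biharmonic obstacle problem (see Brenner [5]). Solutions of the latter are $C^{1,1}$ (Frehse [12]), and $C^2$ in the plane (Caffarelli and Friedman [6]).

In the parabolic case, the closest result known to us is that of Christof and Vexler [10]. They improve the regularity of adjoint states and multipliers under a compatibility condition, without a Slater point. Casas, Mateos and Rösch [8, Remark 2], working with control bounds, leave the boundedness of the adjoint state open. For bottleneck problems, Bergounioux and Tröltzsch [3, 4] construct regular multipliers, and measure valued parabolic controls are studied by Casas and Kunisch [7]. We know of no earlier characterization of the points of continuity. The operator $\mathcal B$ appears in [13]. It differs from the operator $\partial_t+\Delta^2$ of [17].

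The first two propositions below adapt the potential theory of [6, 12]. The main step is the estimate of $w_t$. It combines difference quotients as in [11], a parabolic version of a weighted inequality of Mayboroda and Maz'ya [16], and hole filling in the spirit of Widman [18]. This estimate makes the problem nearly stationary at small scales, and a matrix valued monotonicity formula then controls the Hessian. The Lipschitz estimate comes from a separate positivity property of $|\partial_t|^{3/2}\mathcal B^{-1}$ in one space dimension.

## 2 The Optimality System

Let $w$ satisfy (1.2)-(1.3). If $n<3$, we regard $w$ as a function of three space variables, which preserves these conditions. So we take $n=3$ in all proofs of this section.

Estimates are local and radii are small. The constants $C$ depend only on the sets involved, on $C_0$ and on local $W^{2,1}_2$ norms of $w$. The constants $c$ are absolute. The symbol $D^k$ stands for any $\partial_x^\gamma\partial_t^l$ with $|\gamma|+2l=k$, and Hölder spaces $C^\sigma$ refer to $\rho$. We fix an even mollifier $\varphi$, positive in $Q_1$ and zero elsewhere, and put $\varphi_\varepsilon=\varepsilon^{-5}\varphi(x/\varepsilon,t/\varepsilon^2)$.

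Define

$$G(x,t)=(4\pi|t|)^{-3/2}e^{-|x|^2/4|t|},\qquad \Phi(x,t)=\frac12\int_{|t|}^\infty G(x,s)\,ds=\frac1{8\pi}\int\frac{G(\xi,t)}{|x-\xi|}\,d\xi .\tag{2.1}$$

Then

$$-\Delta\Phi=\tfrac12G,\qquad L^*\Phi=G\,1_{t>0},\qquad L\Phi=G\,1_{t<0},\qquad \mathcal B\Phi=\delta .\tag{2.2}$$

The function $\Phi$ is positive, smooth outside the origin and homogeneous of degree $-1$. Hence $\Phi\ge c/\rho$ and $|D^k\Phi|\le C\rho^{-1-k}$.

Applying the $L^p$ theory of the heat operator [15] twice gives, for $1<p<\infty$,

$$\|H\|_{W^{4,2}_p(Q_{1/2})}\le C\big(\|H\|_{L^1(Q_1)}+\|\mathcal BH\|_{L^p(Q_1)}\big).\tag{2.3}$$

We also use $W^{4,2}_p\subset C^{4-5/p}$ for $p=2,4,10$. For $O'\Subset O$ and $\nu=\mu|_{O'}$ we may write

$$w=\Phi*\nu+H,\qquad \mathcal BH=F\ \text{ in }O'.\tag{2.4}$$

**Proposition 2.1** *The function $w$ is continuous, and $\operatorname{supp}\mu\subset K:=\{w=0\}$. Moreover $F\in L^4_{loc}$ and*

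$$\mu(Q_r(z))\le Cr^3.\tag{2.5}$$

*Proof.-* Since $F\in L^2_{loc}$, we have $H\in C^{3/2}_{loc}$. So (2.4) defines a lower semicontinuous representative of $w$. As $\Phi*\varphi_\varepsilon\le C\Phi$, this representative is the limit of $w*\varphi_\varepsilon$ at every point, and it is nonnegative everywhere.

For $\eta\ge0$, (1.2) gives $\int(\eta w)*\varphi_\varepsilon\,d\mu\to0$. By Fatou's lemma $\int\eta w\,d\mu=0$. The set $K$ is closed, so it contains $\operatorname{supp}\mu$.

Let $\langle\cdot\rangle_r$ denote the average in $x$ over balls of radius $r$. For $z\in K$ we have $w(z)\le\langle w\rangle_r(z)$, that is,

$$(\Phi-\langle\Phi\rangle_r)*\nu(z)\le\langle H\rangle_r(z)-H(z).$$

The kernel on the left is nonnegative, because $\Phi$ is superharmonic in $x$. It is at least $1/r$ on $Q_{cr}$, because $\Phi\ge c/\rho$ and $\langle\Phi\rangle_r\le C/r$. The right side is at most $Cr^{3/2}$. Thus $\mu(Q_r(z))\le Cr^{5/2}$ for $z\in K$, and then for all $z$ by doubling the radius. In particular $\Phi*\nu$ is continuous.

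The function $r^{-3}1_{Q_r}*\nu$ is $O(r^2)$ in $L^1$ and $O(r^{-1/2})$ in $L^\infty$, hence $O(r^{1/8})$ in $L^4$. Summing over dyadic $r$ gives $G*\nu\in L^4_{loc}$. Also $\Delta H\in W^{2,1}_{2,loc}\subset L^4_{loc}$. By (2.2) and (1.3), $F\in L^4_{loc}$. Now $H\in C^{11/4}_{loc}$, the right side above is at most $Cr^2$, and (2.5) follows. $\square$

In what follows, $\Phi_r=\Phi\,\vartheta(x/r,t/r^2)$. Here $\vartheta$ is smooth and radial in $x$, with $0\le\vartheta\le1$, $\vartheta=0$ in $Q_1$ and $\vartheta=1$ outside $Q_2$.

We denote by $d(z)$ the distance from $z$ to $K$, truncated at a small fixed value. Where the truncation acts, the estimates below follow directly from (2.3).

**Proposition 2.2** *We have $w\le Cd^2$. The functions $D_x^2w$, $w_t$ and $F$ are locally bounded.*

*Proof.-* Take a point of $K$ as the origin. By (2.5),

$$|(\Phi-\Phi_r)*\nu|\le Cr^2,\qquad |D^k\Phi_r*\nu|\le Cr^{2-k}\quad(k\ge3).$$

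Let $p=p_0+\ell\cdot x+\frac12Sx\cdot x+p_1t$ be the Taylor polynomial of $\Phi_r*\nu+H$ of parabolic degree two. Then $|w-p|\le Cr^2$ in $Q_r$.

Since $w(0)=0$ and $w\ge0$, we get $|p_0|\le Cr^2$ and $p\ge-Cr^2$ in $Q_r$. Taking $x=0$ gives $|p_1|\le C$. Adding the values at $(x,0)$ and $(-x,0)$ gives $S\ge-CI$.

On the other hand, $\Delta\Phi_r\le Cr^{-3}1_{Q_{2r}}$ by (2.2), so $\operatorname{tr}S\le C$. Hence $|S|\le C$, then $|\ell|\le Cr$, and finally $w\le Cr^2$ in $Q_r$.

For $z\notin K$, (2.3) rescaled to $Q_{d(z)}(z)$, with $p=4$, bounds $D_x^2w(z)$ and $w_t(z)$. These derivatives vanish almost everywhere in $K$. The bound on $F$ follows from (1.3). $\square$

The next inequality is where we use that there are three space variables. The computation in spherical harmonics comes from [16].

**Proposition 2.3** *For every $\psi\in\mathcal D(\mathbb R^{3+1})$,*

$$\int\Phi\,\psi\,\mathcal B\psi\ \ge\ \int\Big(\Phi\,\psi_t^2+\tfrac12G\,|\nabla\psi|^2\Big).\tag{2.6}$$

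*Proof.-* We write

$$\psi\mathcal B\psi=\tfrac12\mathcal B(\psi^2)+\psi_t^2+R,\qquad R=\psi\Delta^2\psi-\tfrac12\Delta^2(\psi^2).$$

The first term contributes $\frac12\psi(0)^2\ge0$. By (2.1), it suffices to prove for each fixed $t$ and $\xi$ that

$$\int\frac{R}{|x-\xi|}\,dx\ge4\pi|\nabla\psi(\xi)|^2 .$$

We may take $\xi=0$. Since $R$ is unchanged when a constant is added to $\psi$, we may replace $\psi$ by $\psi-\psi(0)$. Then

$$-\frac12\int\frac{\Delta^2(\psi^2)}{|x|}=2\pi\Delta(\psi^2)(0)=4\pi|\nabla\psi(0)|^2 .$$

It remains to show that $\int|x|^{-1}\psi\Delta^2\psi\ge0$.

Put $x=e^s\theta$ and $\psi=e^sv(s,\theta)$, and expand $v$ in spherical harmonics. With $\kappa=k(k+1)$, a component $v(s)$ of degree $k$ contributes

$$\int_{\mathbb R}v\,\big[v''''+2v'''-(2\kappa+1)v''-2(\kappa+1)v'+\kappa(\kappa-2)v\big]\,ds .$$

The derivatives of $v$ decay exponentially at both ends, and $v(+\infty)=0$. The limit $v(-\infty)$ exists and vanishes unless $k=1$. So the contribution equals

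$$\int_{\mathbb R}\big[v''^2+(2\kappa+1)v'^2+\kappa(\kappa-2)v^2\big]\,ds+(\kappa+1)v(-\infty)^2 .$$

This is nonnegative for $\kappa=0,2,6,\dots$ $\square$

**Proposition 2.4** *There is an absolute constant $\alpha\in]0,1/2[$ such that $w_t\in C^\alpha_{loc}(O)$. Moreover $w_t=0$ on $K$.*

*Proof.- Step 1: an inequality for $\phi=w_t$.* For $h>0$ let $\phi^h=(w(\cdot,t+h)-w)/h$. This function is nonnegative on $\operatorname{supp}\mu$ and nonpositive on the support of the shifted measure. Therefore, for $0\le\omega\in\mathcal D(O)$,

$$\beta(\phi^h,\omega\phi^h)\le\int\frac{F(\cdot,t+h)-F}{h}\,\omega\phi^h\le\|F\|_{L^2}\|(\omega\phi^h)_t\|_{L^2},$$

where the norms are taken near $\operatorname{supp}\omega$.

For a cut-off $\eta$, Young's inequality and integration by parts in $\int\eta^2|\nabla\psi|^2$ give

$$\beta(\psi,\eta^4\psi)\ge\frac12\int\eta^4(\psi_t^2+|\Delta\psi|^2)-C_\eta\int_{\operatorname{supp}\eta}\psi^2 .\tag{2.7}$$

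So $\phi^h$ is bounded in $W^{2,1}_{2,loc}$. By weak lower semicontinuity,

$$\beta(\phi,\omega\phi)\le-\int F\,(\omega\phi)_t .\tag{2.8}$$

*Step 2: a weighted estimate.* Take a point of $K$ as the origin. The function $w_r=r^{-2}w(rx,r^2t)$ solves (1.2) with $F_r=r^2F(rx,r^2t)$. Its time derivative is $\phi_r=\phi(rx,r^2t)$. Put

$$a(r)=\int_{Q_1}\phi_r^2,\qquad E(r)=\int_{Q_r}\big(\Phi\,\phi_t^2+G|\nabla\phi|^2\big)=\int_{Q_1}\big(\Phi\,(\partial_t\phi_r)^2+G|\nabla\phi_r|^2\big).$$

From (2.7), (2.8) and the interior estimate for $\Delta$,

$$\|\phi_r\|^2_{W^{2,1}_2(Q_2)}\le c\,a(4r)+Cr^2.\tag{2.9}$$

Let $\omega=\Phi*\varphi_\varepsilon$, and let $\eta\in\mathcal D(Q_2)$ equal $1$ in $Q_1$. Averaging translates of (2.6) and using density, we get

$$\int_{Q_1}\Big(\omega\,(\partial_t\phi_r)^2+\tfrac12(G*\varphi_\varepsilon)|\nabla\phi_r|^2\Big)\le\beta(\eta\phi_r,\omega\eta\phi_r).$$

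The integrands of $\beta(\eta\phi_r,\omega\eta\phi_r)$ and $\beta(\phi_r,\omega\eta^2\phi_r)$ agree in $Q_1$. Outside $Q_1$ the derivatives of $\omega$ are bounded uniformly for small $\varepsilon$. So the two quantities differ by at most $c\|\phi_r\|^2_{W^{2,1}_2(Q_2)}$.

By (2.8), the second quantity is at most $Cr^2$. Indeed $|F_r|\le Cr^2$, $\phi_r$ is bounded in $L^\infty\cap W^{2,1}_2(Q_2)$, $\Phi\in L^2_{loc}$ and $\Phi_t\in L^1_{loc}$. Letting $\varepsilon\to0$, we obtain

$$E(r)\le c\,a(4r)+Cr^2.\tag{2.10}$$

*Step 3: decay.* Let $V=B_1\times]\frac12,1[$, let $m$ be the mean of $\phi_r$ on $V$, and put

$$e(r)=\int_{Q_1}(\partial_t\phi_r)^2+\int_V|\nabla\phi_r|^2 .$$

Poincaré's inequality gives $\|\phi_r-m\|^2_{L^2(Q_1)}\le c\,e(r)$.

To bound $m$ we use the constraint. Since $\phi_r\in L^2(-1,1;C(\bar B_1))$,

$$\int_0^1\phi_r(0,t)\,dt=w_r(0,1)\ge0,\qquad\int_{-1}^0\phi_r(0,t)\,dt=-w_r(0,-1)\le0 .$$

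The embedding $H^2(B_1)\subset C(\bar B_1)$ is compact. Hence, for every $\varepsilon>0$,

$$|m|\le\int_{-1}^1|\phi_r(0,t)-m|\,dt\le\varepsilon\|D_x^2\phi_r\|_{L^2(Q_1)}+c_\varepsilon\|\phi_r-m\|_{L^2(Q_1)} .$$

Using (2.9) and a suitable absolute $\varepsilon$, we find

$$a(r)\le\tfrac12a(4r)+c\,e(r)+Cr^2.\tag{2.11}$$

Let $r_i=4^{-i}$. We have $\Phi\ge c/\rho$, and $G\ge cr_i^{-3}$ on the disjoint sets $B_{r_i}\times]r_i^2/2,r_i^2[$. Therefore $\sum_{i\ge k}e(r_i)\le cE(r_k)$.

Summing (2.11) and using (2.10), we see that $S_k=\sum_{i\ge k}a(r_i)$ is finite and that

$$S_k\le c\,a(r_{k-1})+Cr_k^2=c\,(S_{k-1}-S_k)+Cr_k^2 .$$

Thus $S_k$ decays geometrically, and $a(r)\le Cr^{2\alpha}$ for an absolute $\alpha\in]0,1/2[$.

*Step 4: conclusion.* Let $z\notin K$ and $d=d(z)$. In $Q_d(z)$, the function $w-\Phi*(F1_{Q_d(z)})$ and its time derivative are annihilated by $\mathcal B$. Rescale $Q_d(z)$ to $Q_1$. By (2.3), the $C^{1/2}(Q_{1/2})$ norm of $\phi$ is at most $C(\|\phi\|_{L^2(Q_1)}+d^2)$. Step 3, applied at a nearest point of $K$, bounds this by $Cd^\alpha$. Since $\phi=0$ almost everywhere in $K$, the result follows. $\square$

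We now introduce the closed convex cone of symmetric $3\times3$ matrices

$$\mathcal C=\{B\mid 0\le B\le\tfrac12(\operatorname{tr}B)\,I\}.$$

**Proposition 2.5** *At every $z\in O$, $w$ has a Taylor expansion of parabolic degree two with remainder $o(\rho^2)$. Let $A(z)$ be its spatial Hessian. Then*

$$\operatorname{dist}\big(A(z)-A(z'),\mathcal C\big)\to0\quad\text{as }z'\to z .\tag{2.12}$$

*For $z\in K$ we have $A(z)\ge0$ and*

$$w(z+(x,t))=\tfrac12A(z)x\cdot x+o(\rho^2),\qquad\mu(Q_r(z))=o(r^3).\tag{2.13}$$

*Proof.-* The matrix

$$\Gamma(x)=D^2\frac{|x|}{8\pi}=\frac1{8\pi|x|}\Big(I-\frac{x\otimes x}{|x|^2}\Big)$$

belongs to $\mathcal C$ for $x\neq0$, and $\Delta^2\Gamma=-D^2\delta$.

Let $\zeta\in\mathcal D(B_1)$ be radial, nonincreasing and equal to $1$ on $B_{1/2}$. Put $\zeta_r=\zeta(\cdot/r)$. Then

$$\Delta^2(\zeta_r\Gamma)=-D^2\delta+J_r,$$

where $J_r=r^{-5}J_1(\cdot/r)$ is smooth with compact support. In particular $\int J_rq=D^2q(0)$ for every biharmonic $q$.

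Let $\chi\ge0$ be an even function in $\mathcal D(]-1,1[)$ with integral one, and put $\chi_r=r^{-2}\chi(\cdot/r^2)$. Taking $z$ as the origin, define

$$A_r(z)=\int J_r(x)\chi_r(t)\,w,\qquad B_r(z)=\int(\zeta_r-\zeta_{r/2})\,\Gamma\,\chi_r\,d\mu\ \in\mathcal C .$$

Each $A_r$ is continuous in $z$. By Proposition 2.2, $A_r$ is bounded uniformly in $r$.

Since $\Delta^2w=\mu+F+w_{tt}$,

$$\int(J_r-J_{r/2})\chi_r\,w=B_r+\int(\zeta_r-\zeta_{r/2})\Gamma\,\big[\chi_rF-\chi_r'\,(w_t-w_t(0))\big]=B_r+O(r^\alpha).$$

Proposition 2.4 also gives $w(x,t)=w(x,0)+t\,w_t(0)+O(r^{2+\alpha})$ in $Q_r$. Hence $\int J_{r/2}(\chi_r-\chi_{r/2})w=O(r^\alpha)$. We obtain the monotonicity formula

$$A_r-A_{r/2}=B_r+O(r^\alpha).$$

Consequently, along dyadic $r$, the series $\sum\operatorname{tr}B_r(z)$ converges, $A_r(z)$ has a limit $A(z)$, and

$$\operatorname{dist}\big(A_r(z)-A(z),\mathcal C\big)\le Cr^\alpha .\tag{2.14}$$

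To get (2.12), apply (2.14) at $z'$, let $z'\to z$ and then let $r\to0$.

Outside $\operatorname{supp}\mu$ we have $w\in C^{7/2}_{loc}$ by (2.3). There $A=D_x^2w$ and the Taylor expansion is clear.

Now let $z=0\in K$. Let $w_\infty$ be a locally uniform limit of $w_r$ along dyadic radii tending to zero. By Propositions 2.2 and 2.4, $w_\infty$ is independent of $t$ and $0\le w_\infty\le C|x|^2$. The rescaled contact measures converge to $\Delta^2w_\infty\otimes dt$.

Since $B_{2^kr}(z)\to0$ for every integer $k$, the measure $\Delta^2w_\infty$ vanishes outside $x=0$. By (2.5) it has no atom at $x=0$. So $w_\infty$ is biharmonic, and by Liouville's theorem it is a quadratic form. Its Hessian is $\int J_1w_\infty=A(z)$. The limit is therefore unique, which proves (2.13). $\square$

The Taylor expansion shows that

$$\sup_{Q_\varepsilon(z)}\big|\Delta w*\varphi_\varepsilon-\operatorname{tr}A(z)\big|\to0\qquad\forall z\in O.\tag{2.15}$$

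So $\operatorname{tr}A$ is a representative of $\Delta w$, and we use it from now on. It is upper semicontinuous by (2.12). Together with (2.15), this shows that every point is a Lebesgue point of $\Delta w$ and that

$$\operatorname{osc}\Delta w(z)=\Delta w(z)-\liminf_{z'\to z}\Delta w(z').\tag{2.16}$$

**Proposition 2.6** *The set $Z=\{z\in K\mid\operatorname{rank}A(z)\ge2\}$ satisfies $\mu(Z)=0$. It is covered by countably many sets, on each of which some projection $(x,t)\mapsto(x\cdot e,t)$, $|e|=1$, is bi-Lipschitz for $\rho$.*

*Proof.-* Let $\pi_e$ be the orthogonal projection onto $e^\perp$. Let $z=(x,t)\in Z$, and let $e_0$ be a unit eigenvector for the smallest eigenvalue of $A(z)$. By (2.13), $|\pi_{e_0}(x'-x)|=o(\rho(z'-z))$ as $z'=(x',t')\to z$ in $K$.

Hence $Z$ is covered by the relatively closed sets

$$Z_{e,k}=\{z\in K\mid |\pi_e(x'-x)|\le\tfrac12\rho(z'-z)\ \ \forall z'\in K\cap Q_{1/k}(z)\},$$

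where $k\ge1$ and $e$ ranges over a fine finite net of the sphere.

On a compact piece of $Z_{e,k}$ of diameter less than $1/k$, the projection is bi-Lipschitz. So any subset of this piece is covered by $Cr^{-3}$ balls $Q_r$ centered in that subset. If $\mu(Q_r(z))=o(r^3)$ uniformly on the subset, then the subset is $\mu$-null. Egorov's theorem and (2.13) complete the proof. $\square$

**Proposition 2.7** *If $z\in\operatorname{supp}\mu$, the lower limit in (2.16) is unchanged when $z'$ is restricted to $\operatorname{supp}\mu$, the value $z'=z$ being allowed.*

*Proof.-* Let $v=w_t+\Delta w$, so that $Lv=-\mu-F$. Since $w_t$ is continuous, it suffices to prove the claim for $v$.

Let $m$ be smaller than the restricted lower limit. Choose $R$ so that $v>m$ on $\operatorname{supp}\mu\cap Q_R(z)$. With $v_\varepsilon=v*\varphi_\varepsilon$, Kato's inequality gives

$$L(m-v_\varepsilon)^+\le1_{\{v_\varepsilon<m\}}\,\mu*\varphi_\varepsilon+C .$$

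The integral over $Q_{R/2}(z)$ of the first term on the right is at most

$$\mu\big(\{z'\in Q_R(z)\mid\textstyle\inf_{Q_\varepsilon(z')}v_\varepsilon<m\}\big).$$

This tends to zero by (2.15). Hence $L(m-v)^+\le C$ in $Q_{R/2}(z)$.

The local bound for subsolutions now gives

$$\operatorname*{ess\,sup}_{Q_r(z)}(m-v)^+\le Cr^{-5}\int_{Q_{2r}(z)}(m-v)^++Cr^2 .$$

The right side tends to zero, because $z$ is a Lebesgue point and $v(z)>m$. So the unrestricted lower limit is at least $m$. $\square$

We can now state the junction conditions.

**Theorem 2.1** *Let $1\le n\le3$ and let $w$ satisfy (1.2)-(1.3).*

*(a) $D_x^2w$ is locally bounded, and $w_t\in C^\alpha_{loc}(O)$ for an absolute $\alpha>0$. The spatial Hessian $A(z)$ exists at every point, in the sense of Proposition 2.5. The function $\Delta w=\operatorname{tr}A$ is upper semicontinuous, and it is continuous outside $\operatorname{supp}\mu$.*

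*(b) Let $z\in\operatorname{supp}\mu$. Let $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ be the eigenvalues of $A(z)$, completed by zeros if $n<3$. Then*

$$2\lambda_2\le\operatorname{osc}\Delta w(z)\le2(\lambda_2+\lambda_3).\tag{2.17}$$

*Thus $\Delta w$ is continuous at $z$ if and only if $\operatorname{rank}A(z)\le1$. If $n=2$, the jump is exactly twice the smallest eigenvalue of $A(z)$.*

*(c) The set of discontinuities of $\Delta w$ is $\mu$-null. Its Hausdorff dimension for $\rho$ is at most $n$, that of $O$ being $n+2$. If $n=2$, it lies on countably many $\frac12$-Hölder curves $x=\gamma(t)$.*

*Proof.-* Part (a) has been proved. For (b), let $e_1,e_2,e_3$ be orthonormal eigenvectors of $A(z)$.

*Upper bound.* By Proposition 2.7 there are $z_k\to z$ in $\operatorname{supp}\mu$ which realize the lower limit in (2.16). We may assume that $A(z_k)\to A'\ge0$. Then $B=A(z)-A'$ belongs to $\mathcal C$, and $\operatorname{tr}B=\operatorname{osc}\Delta w(z)$. Therefore

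$$\tfrac12\operatorname{tr}B\le\operatorname{tr}B-Be_1\cdot e_1=Be_2\cdot e_2+Be_3\cdot e_3\le\lambda_2+\lambda_3 .$$

*Lower bound.* Since $\mu(Z)=0$, we may instead choose $z_k\to z$ in $K\setminus Z$. Then $A'$ has rank at most one, so its kernel contains a unit vector $e\in\operatorname{span}(e_1,e_2)$. Again $B=A(z)-A'\in\mathcal C$, and

$$\operatorname{osc}\Delta w(z)\ge\operatorname{tr}B\ge2Be\cdot e=2A(z)e\cdot e\ge2\lambda_2 .$$

By (b), the discontinuities lie in $Z$, so (c) follows from Proposition 2.6. For $n=2$ one takes for $e$ the direction of the added variable. $\square$

## 3 The One-Dimensional Case

For $n=1$, Theorem 2.1 gives continuity of $w_{xx}$. We improve this to Lipschitz continuity, by means of the following positivity property.

**Proposition 3.1** *The function $\tau\mapsto e^{-s}(\cos s+\sin s)$, with $s=\sqrt{|\tau|/2}$, is the Fourier transform of a smooth even probability density $P$. The function $tP(t)$ has bounded variation.*

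*Proof.-* The transform is even and decays rapidly, so $P$ is smooth and even. For $t>0$,

$$P(t)=\frac1\pi\operatorname{Re}\int_0^\infty e^{it\tau}\Big[\frac{1-i}2e^{-(1-i)s}+\frac{1+i}2e^{-(1+i)s}\Big]d\tau .$$

We rotate the contour to $\tau=ik^2$. On the arc at infinity the bracket is bounded, and it decays for $\arg\tau\le\pi/4$, so the arc contributes nothing. After one integration by parts we obtain

$$P(t)=\frac1\pi\int_0^\infty e^{-tk^2}(e^{-k}-\cos k+\sin k)\,k\,dk=\frac{I(t^{-1/2})}{2\pi t^{3/2}},$$

where

$$I(a)=\int_0^\infty e^{-k^2}(\cos ak+\sin ak-e^{-ak})\,dk .$$

Another integration by parts gives

$$I'(a)+\frac a2I(a)=2\int_0^\infty k\,e^{-k^2-ak}\,dk>0 .$$

Since $I(0)=0$, we have $I(a)>0$ for $a>0$. So $P\ge0$ and $P(t)=O(t^{-2})$. The integral of $P$ is the value of the transform at zero, which is one. Finally $tP(t)=aI(a)/2\pi$ with $a=t^{-1/2}$, and $I$ is smooth on $[0,1]$. $\square$

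**Proposition 3.2** *If $n=1$, then $\mu(Q_r(z))\le Cr^2$, where $Q_r(z)\subset\mathbb R^{1+1}$.*

*Proof.-* It suffices to treat $z=0\in K$. Let $\eta=\eta_1(x)\eta_2(t)\ge0$ be a cut-off equal to $1$ in a fixed neighborhood of $z$, and put $W=\eta w$. By Proposition 2.2,

$$\mathcal BW=\eta\mu+F_1+\partial_xF_2,\qquad F_2=4\eta_xw_{xx}.$$

The functions $F_1,F_2$ are bounded with compact support, and $F_2$ vanishes in a fixed strip around $x=0$.

Let $q_r(t)$ have Fourier transform $(1+r^3|\tau|^{3/2})^{-1}=\int_0^\infty e^{-s}e^{-sr^3|\tau|^{3/2}}ds$. It is a mixture of symmetric stable laws, hence a probability density. Denoting convolution in time by $*_t$, we have

$$W-q_r*_tW=r^3\,k_r*\mathcal BW,\qquad\hat k_r(\xi,\tau)=\frac{|\tau|^{3/2}}{(1+r^3|\tau|^{3/2})(\tau^2+\xi^4)} .\tag{3.1}$$

The function $\hat k_1$ is nonnegative and integrable. So $k_1$ is continuous and $k_1(0)>0$. Also $k_r=r^{-2}k_1(x/r,t/r^2)$.

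Inverting the transform in $\xi$ by residues gives, for $x\ne0$,

$$k_r(x,\cdot)=\frac1{2\sqrt2}\,q_r*P_x,\qquad P_x(t)=x^{-2}P(t/x^2).$$

By Proposition 3.1,

$$k_r\ge0,\qquad\int k_r\,dt=\frac1{2\sqrt2},\qquad\int|\partial_xk_r|\,dt\le\frac C{|x|}.$$

Thus $k_r*(F_1+\partial_xF_2)$ is continuous near $z$ and bounded there independently of $r$.

The left side of (3.1) is nonpositive at $z$, since $W\ge0=W(z)$. Hence $k_r*(\eta\mu)(z)\le C$. As $k_r\ge cr^{-2}$ on $Q_{cr}$, the claim follows. $\square$

**Theorem 3.1** *Let $n=1$ and let $w$ satisfy (1.2)-(1.3). Then $w_{xx}$ and $w_t$ are locally Lipschitz for $\rho$, that is, Lipschitz in $x$ and $\frac12$-Hölder in $t$.*

*Proof.-* Take a point of $K$ as the origin. We use (2.4) in three space variables and evaluate on the plane $x_2=x_3=0$, writing $x=x_1$. Now $\nu(Q_r)\le Cr^4$ by Proposition 3.2, and $H\in C^{7/2}_{loc}$. Therefore

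$$|(\Phi-\Phi_r)*\nu|\le Cr^3,\qquad|D^k\Phi_r*\nu|\le Cr^{3-k}\quad(k\ge4).$$

The Taylor polynomial $p_r(x,t)$ of $\Phi_r*\nu+H$ of parabolic degree three thus satisfies $|w-p_r|\le Cr^3$ in $Q_{4r}$.

Comparing $p_r$ with $p_{r/2}$, we see that the coefficients of degree $l\le2$ converge as $r\to0$, at the rate $r^{3-l}$. By (2.13) the limit polynomial is $ax^2$ with $a\ge0$. Hence

$$|w-ax^2-b_rx^3-b_r'xt|\le Cr^3\quad\text{in }Q_{4r},\tag{3.2}$$

where $b_r,b_r'$ are the cubic coefficients of $p_r$. We claim that $m_r=1+|b_r|+|b_r'|$ is bounded for dyadic $r\le r_0$, with $r_0$ fixed.

The cubic terms are odd in $x$ and $w\ge0$. So (3.2) gives $m_r\le C(1+a/r)$. This proves the claim for $r\ge a/2$. Also $m_{r_0}\le C$.

Let $r\le a$. By (3.2), the points of $K\cap Q_{2r}$ satisfy $ax^2\le Cm_rr^3$.

The differences $b_r-b_{r/2}$ and $b_r'-b_{r/2}'$ are constant multiples of the integrals of $\partial_x^3(\Phi_r-\Phi_{r/2})$ and $\partial_x\partial_t(\Phi_r-\Phi_{r/2})$ against $\nu$. These kernels are supported in $Q_{2r}$ and odd in $x$. So they are bounded by $C|x|r^{-5}$. It follows that

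$$m_{r/2}\le m_r+C\sqrt{m_r\,r/a}\le m_r\big(1+C\sqrt{r/a}\big).$$

The product of these factors over dyadic $r\le a$ is bounded independently of $a$. This proves the claim.

Thus, at every $z'=(x',t')\in K$,

$$|w-a(z')(x-x')^2|\le C\rho(\cdot-z')^3 .$$

Let $z$ be arbitrary, with nearest point $z'\in K$. If $r\ge d(z)/2$, the polynomial $a(z')(x-x')^2$ approximates $w$ within $Cr^3$ in $Q_r(z)$. If $r<d(z)/2$, we apply (2.3) with $p=10$ to $w-a(z')(x-x')^2$ in $Q_{d(z)}(z)$. It shows that the Taylor polynomial of $w$ at $z$ of parabolic degree two has the same property.

So on every $Q_r(z)$, $w$ is within $Cr^3$ of a polynomial of parabolic degree two. Comparing these polynomials at consecutive radii and at neighboring centers, as in Campanato's theorem, gives the Lipschitz continuity of $w_{xx}$ and $w_t$. $\square$

**Remark 3.1** *The function $w=|x|^3$ solves (1.2) with $F=0$, and $w_{xx}$ is not $C^1$ in $x$. So Theorem 3.1 is optimal in the scale of parabolic Hölder spaces.*

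## 4 Some Applications

To verify (1.2), it is enough to check that

$$\beta(w,\psi)\ge\int F\psi\quad\text{for all compactly supported }\psi\in W^{2,1}_2\text{ with }w+\psi\ge0 .\tag{4.1}$$

Indeed, one then takes $\psi\ge0$, and $\psi=\pm s\eta w$ with $s$ small. For compactly supported $\psi$ we also have $\beta(w,\psi)=\int Lw\,L\psi=\int L^*w\,L^*\psi$.

### 4.1 A First Example: State Constraints

By feasibility and strict convexity, $(P)$ has a unique optimal pair $[y^*,u^*]$, with $y^*\in W^{2,1}_2(Q)$.

**Corollary 4.1** *Under the assumptions of Section 1, $\lambda=z_d-y^*-NL^*u^*$ is a nonnegative measure in $Q$, supported in $\{y^*=g\}$. Moreover:*

*(a) $D_x^2y^*$ and $u^*$ are locally bounded, $\partial_ty^*$ is locally Hölder continuous, and $u^*$ has an upper semicontinuous representative.*

*(b) This representative is discontinuous at $z\in Q$ if and only if $z\in\operatorname{supp}\lambda$ and $D_x^2(g-y^*)(z)$ has rank at least two. The jump then satisfies (2.17), and the set of such points is as in Theorem 2.1(c).*

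*(c) If $n=1$, then $u^*$ is locally Lipschitz for $\rho$.*

*Proof.-* Put $w=g-y^*$. For $\psi$ as in (4.1), the pair $[y^*-\psi,u^*-L\psi]$ is feasible. Hence

$$\int(y^*-z_d)\psi+N\int u^*L\psi\le0 .$$

Since $u^*=Lg-f-Lw$, this is (4.1) with

$$F=L^*(Lg-f)+(g-w-z_d)/N .$$

So (1.3) holds and $\lambda=N\mu$. It remains to apply Theorems 2.1 and 3.1 to $u^*=Lg-f-w_t+\Delta w$. $\square$

**Remark 4.1** *The problem $(PP)$ of [2] has the further constraints $e\le y$ and $a\le u\le b$, with $e$ continuous and $a,b$ bounded. Its optimal state is continuous in $Q$. Suppose $N>0$ and $f,g,z_d$ are smooth. Consider an open set where $y^*>e$ and where $u^*$ keeps a positive distance from $a$ and $b$. There, smooth variations show that $\mu\ge0$ and that $\mu=0$ in $\{w>0\}$. So (1.2) holds, and Corollary 4.1 is valid in that set, without the qualification $(\mathcal E)$ of [2].*

### 4.2 A Second Example: Bottleneck Problems

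Put $L_1=L-1$ and $L_1^*=L^*-1$. For $v\in L^2(Q)$, let $y^v$ solve $L_1y=f+v$ with the boundary and initial conditions of (1.1). We write $\bar y$ for the solution with $v=0$.

Since $f,y_o\ge0$, the maximum principle shows that the feasible pairs of $(B)$ are exactly the pairs $[y^v,y^v+v]$ with $v\ge0$.

The operator $L_1^*$ is an isomorphism from

$$X=\{r\in W^{2,1}_2(Q)\mid r=0\text{ on }\Sigma,\ r(T)=0\}$$

onto $L^2(Q)$. So there is a unique solution $w$ of

$$\text{Min}\ \big\{\|L_1^*r-(\bar y-z_d)\|_{L^2(Q)}\ \big|\ r\in X,\ r\ge0\big\}.\tag{4.2}$$

We define

$$y^*=z_d+L_1^*w,\qquad u^*=Ly^*-f .$$

**Corollary 4.2** *Under the assumptions of Section 1, every minimizing sequence $[y_k,u_k]$ of $(B)$ converges to $[y^*,u^*]$ in $L^2(Q)\times\mathcal D'(Q)$. The function $w$ is continuous in $Q$, and $\mu=u^*-y^*$ is a nonnegative measure. Moreover:*

*(a) $u^*=|y^*|$ in the open set $\{w>0\}$, and $y^*=z_d$ almost everywhere in its complement.*

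*(b) $y^*$ is locally bounded and has a lower semicontinuous representative. This representative is discontinuous at $z\in Q$ if and only if $z\in\operatorname{supp}\mu$ and $D_x^2w(z)$ has rank at least two. The jump then satisfies (2.17).*

*(c) If $n=1$, then $y^*$ is locally Lipschitz for $\rho$.*

*(d) If $(B)$ has an optimal pair, this pair is $[y^*,u^*]$, and $y^*$ is continuous in $Q$.*

*Proof.-* For $r\in X$ we have $\int(y^v-\bar y)L_1^*r=\int vr$. So the polar of the cone $\{y^v-\bar y\mid v\ge0\}$ is $\{-L_1^*r\mid r\in X,\ r\ge0\}$.

By Moreau's decomposition, $y^*$ is the projection of $z_d$ onto the closure of the convex set of feasible states. This gives the convergence of minimizing sequences, and also $y^*\ge0$.

The optimality condition for (4.2) is $\int(y^*-\bar y)L_1^*\psi\ge0$ whenever $\psi\in X$ and $w+\psi\ge0$. Since $L_1L_1^*=\mathcal B+2\Delta+1$, it yields (4.1) with

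$$F=f-L_1z_d-2\Delta w-w .$$

The contact measure is $L_1y^*-f=u^*-y^*$. Now

$$y^*=z_d-w-w_t-\Delta w,$$

so (b) and (c) follow from Theorems 2.1 and 3.1. Part (a) holds because $\mu=0$ in $\{w>0\}$, while $w_t$ and $\Delta w$ vanish almost everywhere in $K$.

In case (d) we have $\mu\in L^2(Q)$, so $w\in W^{4,2}_{2,loc}$ and $\mathcal Bw=0$ almost everywhere in $K$. Hence $\mu=-F1_K$ is locally bounded, and $y^*$ is continuous by (2.3). $\square$

Part (a) is the conclusion of [2, Corollary 3.2], in the almost everywhere sense, with no assumption of existence or continuity. We finally show that those assumptions can fail, and that the case of rank at least two in Theorem 2.1 does occur.

**Proposition 4.1** *Let $n=2$ or $3$, $f=0$ and $y_o=0$. There are targets $z_d\in C^\infty(\bar Q)$ for which $y^*$ is discontinuous. For these targets $(B)$ has no optimal pair.*

*Proof.-* Fix $z_0=(x_0,t_0)\in Q$. Choose $h\in X\cap C^\infty(\bar Q)$ which is positive in $Q\setminus\{z_0\}$ and equals $|x-x_0|^2+(t-t_0)^2$ in a small ball $Q_{2R}(z_0)$. Choose $\psi\in\mathcal D(Q_R(z_0))$ with $0\le\psi\le1$ and $\psi=1$ near $z_0$.

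Take $z_d=-L_1^*(h-\varepsilon\psi)$. Since $\bar y=0$, the solution $w_\varepsilon$ of (4.2) is the projection of $h-\varepsilon\psi$ onto the nonnegative cone of $X$, for the norm $\|L_1^*\cdot\|_{L^2}$. Put $v_\varepsilon=w_\varepsilon-h+\varepsilon\psi$, so that $\mu_\varepsilon=L_1L_1^*v_\varepsilon$.

Since $n\ge2$, the parabolic contractions of $\psi$ about $z_0$ tend weakly to zero in $X$. By Mazur's lemma there are functions $\tilde\psi\ge0$ of arbitrarily small norm which equal $1$ near $z_0$. For each of them, $h-\varepsilon\psi+\varepsilon\tilde\psi\ge0$ when $\varepsilon$ is small. Hence $\|v_\varepsilon\|_X=o(\varepsilon)$.

On the other hand $v_\varepsilon(z_0)\ge\varepsilon$. By the interior estimate for the hypoelliptic operator $L_1L_1^*$, the measure $\mu_\varepsilon$ cannot vanish in $Q_R(z_0)$ for small $\varepsilon$.

The estimates of Section 2 are uniform in $\varepsilon$. So $w_\varepsilon\to h$ locally uniformly. The measure $\nu_\varepsilon=\mu_\varepsilon|_{Q_R(z_0)}$ has mass tending to zero, and its support shrinks to $z_0$. In (2.4), with an added space variable if $n=2$, $H_\varepsilon$ is locally bounded in $W^{4,2}_4$. Thus $H_\varepsilon\to h$ in $C^2$ near $z_0$.

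Let $z_\varepsilon$ be a point of $\operatorname{supp}\nu_\varepsilon$ with the largest time coordinate. At later times $L(\Phi*\nu_\varepsilon)=0$ by (2.2), so $Lw_\varepsilon=LH_\varepsilon$ there. Since $z_\varepsilon$ is a Lebesgue point of $\Delta w_\varepsilon$ and $\partial_tw_\varepsilon(z_\varepsilon)=0$,

$$\Delta w_\varepsilon(z_\varepsilon)=-LH_\varepsilon(z_\varepsilon)\to2n .$$

Applying (2.14) with $r$ fixed, and then letting $r\to0$, gives $D_x^2w_\varepsilon(z_\varepsilon)\le(2+o(1))I$. Hence $D_x^2w_\varepsilon(z_\varepsilon)\to2I$. By (2.17), the jump of $y^*$ at $z_\varepsilon$ is at least $4-o(1)$. The last assertion follows from Corollary 4.2(d). $\square$

**Remark 4.2** *All the regularity results above are interior. We do not treat active control bounds or dimensions $n\ge4$. We also do not determine the best exponent $\alpha$, or the exact jump at points where the Hessian has rank three.*
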